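# Subjective Annotation Studies with Unbounded Workloads: Sharp Gaussian Approximation and Single-Label Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction-assisted estimation of a weighted corpus mean when documents are Poisson sampled and allocated uniformly at random to annotators, each of whom evaluates at most $K$ documents. Jiang (2026) obtains Gaussian inference for this design when $K$ is fixed and each sampled document receives between two and a fixed number $\bar m$ of labels. We prove a finite-sample Gaussian approximation for the studentized estimator without these restrictions, assuming that the weighted labels have bounded fourth moments and that the annotation variance is bounded away from zero. With an expected budget of $\bar B$ labels, the Kolmogorov error is $O((K+\bar m)/\sqrt{\bar B})$ for bounded weighted labels. It is $O(\sqrt{K\bar m/\bar B})$ under kurtosis bounds on the annotator and document effects, provided that annotation depths are equal or workloads are equalized with blank documents. Both orders are sharp in the worst case. Without that proviso, one partly loaded annotator can destroy the Gaussian limit. Documents labelled only once make the standard error conservative by an explicit amount. With equalized workloads, a vanishing share of random second labels removes this amount asymptotically.

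# 1 Introduction

Many economic studies measure the tone, slant or hostility of text, and these features have no ground truth apart from the judgments of readers. Jiang (2026) defines such a feature as the mean response of a reference population of annotators. Its weighted corpus average is estimated by correcting machine predictions with a sample of human labels, as in model-assisted survey sampling (Särndal et al., 1992) and prediction-powered inference (Angelopoulos et al., 2023). Sampled documents are allocated to annotators uniformly at random, with at most $K$ documents per annotator. The central result of that paper is that the variance created by annotator reuse stabilizes under this allocation, so that the studentized estimator is asymptotically normal.

That result holds $K$ fixed and requires between two and a fixed number $\bar m$ of labels per sampled document. These requirements matter in practice. The calibrated simulation in Jiang (2026) uses $K=75$ with an expected budget as low as $\bar B=7{,}500$ labels. Yet the subgraph estimate behind the proof (McKay, 2010), applied to two annotators, has a relative error bound of order $K(K+\bar m)^2/\bar B$. In addition, the optimal design in that paper buys coverage before depth, so the two-label minimum typically binds.

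We remove these requirements and determine the accuracy of the Gaussian approximation. Theorem 2 is a Berry–Esseen bound for the same point estimator, studentized by a new standard error. It needs bounded fourth moments and a nonvanishing annotation variance, and its constant does not depend on $K$, $\bar m$ or the corpus size. For bounded weighted labels the error is $O((K+\bar m)/\sqrt{\bar B})$. Under kurtosis bounds and equal depths it is $O(\sqrt{K\bar m/\bar B})$. With a fixed depth, this is the inverse square root of the number of annotators, however many documents each one reads. Theorem 3 gives matching lower bounds that no choice of standard error can avoid.

Large workloads also expose a defect of the original allocation rule, which fills every annotator to capacity except the last. When depths differ, the last annotator receives an unrepresentative set of documents and can dominate the estimation error. Padding the sample with blank documents removes the defect at no cost in labels or annotators.

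Our bound also covers documents that are labelled once. Giving single labels to documents whose expected expenditure is at most one label lowers the variance, and it does not raise the quantity that our standard error estimates, even though that standard error is then conservative.

The variance inflation from reuse is familiar from work on interviewer effects (Kish, 1962), and the data have a two-way clustered structure (Cameron et al., 2011). Menzel (2021) shows that such arrays can have non-Gaussian limits, and that sparse observation can restore normality; see also Chiang et al. (2025). The design-based limit theorem of Xu and Yap (2024) requires the variance of the sum to be comparable to the sum of squared cluster sizes. Here that excludes large workloads with weak annotator effects, as when these effects cancel in a contrast.

The closest quantitative result is Theorem 1 of Hounyo et al. (2026). They average $K<N$ independent random matchings of a separately exchangeable array with $N$ rows and obtain the sharp worst-case rate $\sqrt{K/N}$ under moment bounds on the row and column effects. With annotators as rows, this agrees with our rate for bounded labels when $\bar m\le K$, and they also identify rare row effects as the obstruction. Their standard error uses the complete array, so every annotator would have to label every document. Ours uses only the labels collected. We also allow a fixed corpus, unequal sampling probabilities and depths, and workloads far above the number of annotators.

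The main technical step is Lemma 1, which treats the uniform allocation without enumerating graphs. It uses the known fact that the documents of two annotators can be reshuffled between them without changing the law (Verhelst, 2008; Cook, 2017). We sum the resulting variance identity over all pairs of annotators and obtain an equation that can be solved for the conditional variance. Studentization is then handled by two applications of an inequality of Chen and Shao (2007).

Sections 2 and 3 describe the model and the design. Section 4 states the upper and lower bounds, Section 5 treats single-label designs, and Section 6 concludes. The appendices contain the proofs.

# 2 Model

The corpus consists of $J$ documents with nonrandom target weights $a_j$ and nonrandom machine predictions $g_j$. Annotator $i$ would give the response $Y_{ij}$ to document $j$.

**(M1) Reference population.** The vectors $(Y_{ij})_{j\le J}$, $i\ge1$, are independent and identically distributed, with finite means $\mu_j:=\mathbb E Y_{ij}$.

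One annotator's responses may depend on each other in any way. The response model of Jiang (2026) is a special case. The target is

$$\Phi:=\frac1J\sum_{j=1}^J a_j\mu_j .$$

# 3 Annotation design

## 3.1 Document sampling

Document $j$ has an inclusion probability $\pi_j\in(0,1]$ and an integer depth $m_j\ge1$.

**(D1) Poisson sampling.** The inclusion indicators $I_j\sim\mathrm{Bernoulli}(\pi_j)$ are independent.

Let $B:=\sum_jI_jm_j$, $\bar B:=\mathbb EB$ and $\bar m:=\max_jm_j$. For a workload cap $K\ge1$, put

$$N:=\frac{\bar B}{K},\qquad \rho:=\frac{K\bar m}{\bar B},\qquad p_j:=\frac{\pi_jm_j}{\bar B}.$$

Thus $N$ is the nominal number of annotators, $\rho$ is the largest share of them who see one document, and the budget shares $p_j$ sum to one.

## 3.2 Annotator allocation

The study recruits $n:=\lceil B/K\rceil$ annotators. We consider two ways to set their loads $k_i$.

- *Capacity filling* (Jiang, 2026) sets $k_1=\dots=k_{n-1}=K$ and $k_n=B-(n-1)K$.
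- *Padding* adds $nK-B$ blank documents of depth one to the sample and sets every $k_i=K$. Blanks are allocated but never evaluated.

Write $B':=\sum_ik_i$, so that $B\le B'<B+K$.

**(D2) Uniform allocation.** Given the sample, the allocation is uniform over the simple bipartite graphs with these loads and depths. If there is no such graph, each evaluation goes to a different annotator.

**(D3) Exogeneity.** The sigma-field $\mathcal G$ generated by the sample and the allocation is independent of the responses.

Let $\mathcal J_i$ be the set of documents assigned to annotator $i$, and $M_j$ the set of annotators assigned to document $j$. Assumptions (M1) and (D1)–(D3) are maintained throughout.

# 4 Estimation and inference

## 4.1 The estimator and its variance components

Define the weighted labels, their means and their errors by

$$Z_{ij}:=\frac{a_j}{Jp_j}(Y_{ij}-g_j),\qquad x_j:=\mathbb EZ_{ij},\qquad u_{ij}:=Z_{ij}-x_j .$$

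All three are zero for blanks. With $R_i:=\sum_{j\in\mathcal J_i}Z_{ij}$, the estimator of Jiang (2026) is

$$\widehat\Phi:=\frac1J\sum_ja_jg_j+\frac1{\bar B}\sum_iR_i .$$

Its error has a sampling part and a measurement part:

$$\sqrt{\bar B}(\widehat\Phi-\Phi)=S+\frac1{\sqrt{\bar B}}\sum_i\zeta_i,\qquad S:=\frac1{\sqrt{\bar B}}\sum_j(I_j-\pi_j)m_jx_j,\qquad \zeta_i:=\sum_{j\in\mathcal J_i}u_{ij}. \tag{4.1}$$

The annotator effect is $H:=\sum_jp_ju_{1j}=J^{-1}\sum_ja_j(Y_{1j}-\mu_j)$, and $\tau:=\mathbb EH^2$. Set

$$v_r:=\operatorname{Var}(S)=\sum_jp_j(1-\pi_j)m_jx_j^2,\qquad v_\varepsilon:=\sum_jp_j\mathbb Eu_{1j}^2+(K-1)\tau,\qquad v:=v_r+v_\varepsilon .$$

Jensen's inequality gives $K\tau\le v_\varepsilon$. None of these quantities is assumed to converge or to stay bounded.

**(R1) Fourth moments.** $\mathbb EZ_{1j}^4\le C_Z^4$ for every $j$.

**(R2) Nonvanishing annotation variance.** $v_\varepsilon\ge\underline v>0$.

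The boundedness and balanced-spending assumptions of Jiang (2026) make the $Z_{ij}$ uniformly bounded, and so imply (R1).

## 4.2 Variance stabilization at large workloads

Our bounds involve two kurtosis-type coefficients, one for annotators and one for documents:

$$\gamma_a:=\frac{K^2\,\mathbb EH^4}{(1+v_\varepsilon)^2},\qquad \gamma_d:=\frac{\sum_jp_j(1-\pi_j)m_j^3x_j^4}{\bar m(1+v)^2}.$$

Let $\omega:=0$ if the design is padded or all depths are equal, and $\omega:=\rho^2K/N$ otherwise. The error rate is

$$\delta:=\sqrt{\frac{K\bar m+K\gamma_a+\bar m\gamma_d}{\bar B}}+\omega. \tag{4.2}$$

Under (R1), $\gamma_d\le C_Z^2\bar m$. Since $K\tau\le v_\varepsilon$, the coefficient $\gamma_a$ is at most the kurtosis of $H$, and it is zero if $H=0$. If $|Z_{ij}|\le C_Z$, then also $\gamma_a\le4C_Z^2K$. Finally, $\omega\le\rho^2$ whenever $K\le\sqrt{\bar B}$. These facts give three cases of interest.

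| Condition, in addition to (R1) | Bound on the order of $\min\{1,\delta\}$ |
|---|---|
| bounded $Z_{ij}$ | $(K+\bar m)/\sqrt{\bar B}$ |
| bounded $\gamma_a$ and $\gamma_d$, and $\omega=0$ | $\sqrt{K\bar m/\bar B}$ |
| bounded $\gamma_a$ and $\bar m$, and $\omega=0$ | $N^{-1/2}$, for every $K$ |

Let $v_{\mathcal G}:=\bar B^{-1}\sum_i\mathbb E[\zeta_i^2\mid\mathcal G]$ be the conditional measurement variance, and let $\mathcal E:=\{\bar B/2\le B\le2\bar B\}$.

**Theorem 1** (Quantitative variance stabilization)**.** *Suppose (R1) holds and $\delta\le1/3$. Then $\mathbb P(\mathcal E^c)\le4\bar m/\bar B$ and, for a constant $C$ depending only on $C_Z$,*

$$\mathbb E\big[(v_{\mathcal G}-v_\varepsilon)^2\mathbf 1_{\mathcal E}\big]\le C\delta^2(1+v_\varepsilon)^2 .$$

## 4.3 Variance estimation and feasible inference

Let $\bar Z:=\sum_iR_i/B'$. Put $\kappa_j:=\{(1-\pi_j)m_j-1\}/(m_j-1)$ if $m_j\ge2$, and $\kappa_j:=0$ if $m_j=1$. Our variance estimator is

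$$\widehat v:=\frac1{\bar B}\Bigg[\sum_i(R_i-k_i\bar Z)^2+B'\bar Z^2+\sum_jI_j\kappa_j\sum_{\substack{i,l\in M_j\\ i\ne l}}Z_{ij}Z_{lj}\Bigg], \tag{4.3}$$

with $\widehat v:=0$ if $B=0$. The first term clusters by annotator. The last runs over ordered pairs and corrects the document component by leave-out products, as in Kline et al. (2020) and Jiang (2026). A document with one label has no such product, so its finite-population correction is omitted. The omitted amount is

$$b:=\sum_{j:\,m_j=1}p_j\pi_jx_j^2=\frac{\bar B}{J^2}\sum_{j:\,m_j=1}a_j^2(\mu_j-g_j)^2 .$$

It is zero when all $m_j\ge2$. It is $O(\bar B/J)$ when the weights and prediction errors are bounded.

Let $T:=\sqrt{\bar B}(\widehat\Phi-\Phi)/\sqrt{\widehat v}$, with the denominator replaced by one if $\widehat v\le0$. Let $\Psi$ be the standard normal distribution function.

**Theorem 2** (Berry–Esseen bound under annotator reuse)**.** *Suppose (R1) and (R2) hold. There is a constant $C$, depending only on $C_Z$ and $\underline v$, such that for all $J$, $K$, $(\pi_j)$ and $(m_j)$,*

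$$\Delta:=\sup_{t\in\mathbb R}\Big|\mathbb P(T\le t)-\Psi\big(t\sqrt{1+b/v}\big)\Big|\le C\delta ,$$

*and*

$$\sup_{t\in\mathbb R}\Big|\mathbb P\big(\sqrt{\bar B/v}\,(\widehat\Phi-\Phi)\le t\big)-\Psi(t)\Big|\le C\delta .$$

The usual level $1-\alpha$ interval therefore covers with probability at least $1-\alpha-2C\delta$. Its coverage is within $2C\delta$ of $1-\alpha$ when $b=0$. For the limit alone, (R2) can be weakened.

**Corollary 1** (Gaussian limit)**.** *Consider a sequence of studies satisfying (R1) with a fixed $C_Z$, along which $\delta\to0$ and $\liminf v>0$. Then*

$$\sqrt{\bar B/v}\,(\widehat\Phi-\Phi)\Rightarrow\mathcal N(0,1),\qquad \widehat v/(v+b)\xrightarrow{p}1 .$$

For fixed $K$ and $\bar m$ we have $\delta=O(\bar B^{-1/2})$. This special case gives Corollary 1 of Jiang (2026). It also gives the studentized limit in Theorem 3 of that paper, with (4.3) as the variance estimator.

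## 4.4 Sharpness

Fix positive integers $K$, $m$ and $\bar B$. Let $\mathcal P$ be the class of capacity-filled studies with cap $K$, common depth $m$, expected budget $\bar B$, $|Z_{ij}|\le3$ and $v_\varepsilon\ge1/8$. Let $\mathcal P_0$ be the subclass with $\gamma_a,\gamma_d\le2$.

**Theorem 3** (Worst-case rates)**.** *There is an absolute constant $\rho_0>0$ such that, whenever $K$ and $m$ divide $\bar B$ and $Km/\bar B\le\rho_0$,*

$$\sup_{\mathcal P_0}\Delta\asymp\sqrt{\frac{Km}{\bar B}},\qquad \sup_{\mathcal P}\Delta\asymp\min\Big\{1,\frac{K+m}{\sqrt{\bar B}}\Big\},$$

*with absolute implied constants. The lower bounds remain true with any positive standard error in $T$ and any centered normal law as the approximation.*

Within this range, the approximation is uniformly valid over $\mathcal P_0$ exactly when $Km=o(\bar B)$. It is uniformly valid over $\mathcal P$ exactly when $K+m=o(\sqrt{\bar B})$. The next result shows that $\omega$ cannot be deleted from (4.2).

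**Proposition 1** (Failure of capacity filling)**.** *There is a sequence of studies with depths in $\{1,2\}$, $|Z_{ij}|=1$ on the corpus, $v=v_\varepsilon=1$, $b=\gamma_a=\gamma_d=0$ and $\rho\to0$, for which $\sqrt{\bar B}\,|\widehat\Phi-\Phi|\to\infty$ in probability under capacity filling. Under padding, $\sqrt{\bar B}(\widehat\Phi-\Phi)\Rightarrow\mathcal N(0,1)$.*

The cause is the rule that nobody evaluates a document twice. It tilts a lightly loaded annotator towards documents of greater depth. The tilt is small, but it accumulates linearly in $K$, while random fluctuations grow only as $\sqrt K$.

# 5 Choosing annotation depths

The quantities $p_j$, $Z_{ij}$ and $v_\varepsilon$ depend on $(\pi_j,m_j)$ only through the expected expenditures $s_j:=\pi_jm_j$. The coverage-before-depth rule of Jiang (2026) can now be followed down to one label.

**Proposition 2** (Gain from single labels)**.** *Start from a design with all $m_j\ge2$, and replace $(\pi_j,m_j)$ by $(s_j,1)$ whenever $s_j\le1$. The expected budget is unchanged, and the new values $v'$ and $b'$ satisfy*

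$$v-v'=\sum_{j:\,s_j\le1}p_j(m_j-1)x_j^2,\qquad v-(v'+b')=\sum_{j:\,s_j\le1}p_j(m_j-1-s_j)x_j^2\ \ge0 .$$

*Proof.* The coefficient of $p_jx_j^2$ is $m_j-s_j$ in $v$, is $1-s_j$ in $v'$, and is $s_j$ in $b'$. □

Thus even the conservative variance $v'+b'$ improves strictly on the best design with at least two labels per document, as soon as that design has a document with $s_j<1$ and $x_j\ne0$. The variance is nearly halved when all depths were two, sampling is sparse and prediction error dominates.

The remaining term $b$ can be estimated by the reinterview device of survey practice. Before sampling, mark each depth-one document independently with probability $\epsilon$. Give a marked document depth two and inclusion probability $\pi_j/2$. Compute $\widehat\Phi$ and $\widehat v$ for the resulting design, and set

$$\widehat b:=\frac2{\epsilon\bar B}\sum_{j\text{ marked and sampled}}\pi_j\prod_{i\in M_j}Z_{ij},$$

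where $\pi_j$ is the original probability.

**Proposition 3** (Exact inference with few second labels)**.** *Suppose the unmarked designs satisfy the conditions of Corollary 1, padding is used, $\epsilon\to0$ and $\epsilon N\to\infty$. With $v$ the variance of the unmarked design,*

$$\sqrt{\bar B/v}\,(\widehat\Phi-\Phi)\Rightarrow\mathcal N(0,1),\qquad(\widehat v-\widehat b)/v\xrightarrow{p}1 .$$

Asymptotically exact inference therefore imposes no first-order cost through a minimum depth, at any sampling fraction.

# 6 Conclusion

Gaussian inference under annotator reuse needs neither a fixed workload cap nor two labels per document. Under fourth-moment, kurtosis and nondegeneracy conditions, and with equal depths or padded loads, its accuracy is governed by the share of annotators who see any one document. Our results concern weighted means under Poisson sampling. We have not treated the pairwise measurements or the stratified design of Jiang (2026). We have shown that a term such as $\omega$ is needed under capacity filling, but not that its order is exact.

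# Appendix

## A Conventions

Constants $c,C>0$ may change from line to line. They depend only on $C_Z$, and also on $\underline v$ where (R2) is used.

We assume $\delta\le1/3$, since Theorem 2 is trivial otherwise. Then $N^{-1}\le\rho\le\delta^2\le1/9$. Because $\operatorname{Var}(B)\le\bar m\bar B$, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le4\bar m/\bar B$. On $\mathcal E$,

$$n>4\bar m,\qquad N/2\le n\le3N,\qquad \bar B/2\le B'\le3\bar B .$$

The allocation is feasible on $\mathcal E$, by the argument of Jiang (2026, Appendix C.3). The Gale–Ryser criterion asks that any $t$ depths sum to at most $\sum_i\min(t,k_i)$. This sum is at least $t\bar m$ for $t<K$, and equals $B'$ for $t\ge K$.

For a vector $z$ indexed by the sampled documents and the blanks, write

$$\langle z\rangle:=\frac1{B'}\sum_jm_jz_j,\qquad X_i(z):=\sum_{j\in\mathcal J_i}z_j .$$

In Appendices C, D.1 and E, $\|V\|_p$ denotes the $L^p$ norm of $V\mathbf 1_{\mathcal E}$, and $O_2(r)$ denotes a variable with $\|\cdot\|_2\le Cr$. We put $\sigma^2:=1+v_\varepsilon$.

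## B The uniform allocation

**Lemma 1** (Linear and quadratic statistics)**.** *Fix a sample in $\mathcal E$ and a vector $e$ with $\langle e\rangle=0$ and $\langle e^4\rangle\le1$. Write $X_i=X_i(e)$. With norms taken over the allocation and an absolute constant $C$,*

$$\|X_n\|_4\le C\big(\sqrt K+\sqrt{\bar B\omega}\big),\qquad \|X_i\|_4\le C\big(\sqrt K+\sqrt{\bar B\omega}/N\big)\quad(i<n), \tag{B.1}$$

$$\Big\|\sum_iX_i^2-B'\langle e^2\rangle\Big\|_2\le C\bar B\,(N^{-1/2}+\rho+\omega). \tag{B.2}$$

*Proof. Step 1: two annotators.* For $i\ne l$, let $\mathcal F_{il}$ be generated by the assignments of all other annotators. It determines $\mathcal J_i\cap\mathcal J_l$ and $\mathcal D:=\mathcal J_i\triangle\mathcal J_l$. Let $o_{il}$ and $d$ be the sizes of these sets. Let $O_{il}$ be the sum of $e_j$ over the first, and $\bar e$ the mean of $e_j$ over the second, with $\bar e=0$ if $d=0$.

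Every split of $\mathcal D$ that respects the two loads is feasible. Given $\mathcal F_{il}$, the set $\mathcal J_i\setminus\mathcal J_l$ is therefore a uniform subset of $\mathcal D$ of size $q=(d+k_i-k_l)/2$. Moreover,

$$X_i-X_l=(k_i-k_l)\bar e+\Xi_{il},\qquad \Xi_{il}:=2\sum_{j\in\mathcal J_i\setminus\mathcal J_l}(e_j-\bar e),\qquad d\bar e=X_i+X_l-2O_{il}. \tag{B.3}$$

The first $n-1$ annotators are exchangeable. By the uniform split, annotator $n$ is no more likely than annotator $1$ to receive a given document. Hence $\mathbb P(j\in\mathcal J_i)\le m_j/(n-1)$ for every $i$, and

$$\mathbb E\sum_{j\in\mathcal J_i}e_j^4\le\frac{B'}{n-1}\le2K. \tag{B.4}$$

By Hoeffding (1963, Theorem 4), a continuous convex function of a sample sum has no larger mean without replacement than with replacement. A centered sum of $q$ draws from $\mathcal D$ thus has fourth moment at most $64q^2d^{-1}\sum_{\mathcal D}e_j^4$. Since $q\le\min(K,d)$, (B.4) gives $\|\Xi_{il}\|_4\le C\sqrt K$.

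*Step 2: proof of (B.1).* Since $\sum_iX_i=0$, averaging (B.3) over $l<n$ yields

$$\|X_i\|_4\le C\sqrt K+\frac{\|X_n\|_4}{n-1}\qquad(i<n). \tag{B.5}$$

For the pair $(n,l)$, put $\alpha:=(K-k_n)/d\in[0,1]$, with $\alpha=0$ if $d=0$. Then (B.3) reads

$$(1+\alpha)X_n=(1-\alpha)X_l+2\alpha O_{nl}+\Xi_{nl}. \tag{B.6}$$

So $|X_n|\le|X_l|+|\Xi_{nl}|+|O_{nl}|\mathbf 1\{k_n<K\}$. Also $\sum_{l<n}|O_{nl}|\le\bar m\sum_{j\in\mathcal J_n}|e_j|$, whose $L^4$ norm is at most $C\bar mK$ by Hölder's inequality and (B.4). Averaging over $l<n$ and using (B.5) with $n\ge5$, we get

$$\|X_n\|_4\le C\big(\sqrt K+K\rho\,\mathbf 1\{k_n<K\}\big).$$

This is the required bound under padding. It is also the required bound when $\omega\ne0$, because then $K\rho=\sqrt{\bar B\omega}$. In the remaining case there are no blanks and all depths are equal. Then $\mathcal J_n$ is a uniform subset of the sample, and Hoeffding's comparison gives $\|X_n\|_4\le C\sqrt K$ directly. Now (B.5) completes the proof of (B.1).

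*Step 3: a variance identity.* Let $i<l<n$, so that $d=2K-2o_{il}$ and $\Xi_{il}=X_i-X_l$. Write $P_i$, $P_\cap$ and $P_{\mathcal D}$ for the sums of $e_j^2$ over $\mathcal J_i$, $\mathcal J_i\cap\mathcal J_l$ and $\mathcal D$. Put $s_{il}:=\mathbb E[\Xi_{il}^2\mid\mathcal F_{il}]$. The variance formula for a half sample gives

$$(d-1)s_{il}=dP_{\mathcal D}-(d\bar e)^2,\qquad 0\le s_{il}\le2P_{\mathcal D}.$$

Both statements also hold when $d=0$. Substituting $P_{\mathcal D}=P_i+P_l-2P_\cap$ and (B.3), we obtain

$$(2K-1)s_{il}=2K(P_i+P_l)-(X_i+X_l)^2+r_{il}, \tag{B.7}$$

where

$$r_{il}=-4KP_\cap+4O_{il}(X_i+X_l)-4O_{il}^2+2o_{il}(s_{il}-P_{\mathcal D}).$$

By Cauchy–Schwarz, $O_{il}^2\le o_{il}P_\cap\le KP_\cap$ and $(X_i+X_l)^2\le2K(P_i+P_l)$. Hence $|O_{il}(X_i+X_l)|\le KP_\cap+o_{il}(P_i+P_l)/2$, and

$$|r_{il}|\le12KP_\cap+4o_{il}(P_i+P_l).$$

Document $j$ lies in $\binom{m_j}2$ pairwise intersections. Also $\sum_{l\ne i}o_{il}\le K\bar m$ and $\sum_iP_i=B'\langle e^2\rangle\le B'$. For every allocation, therefore,

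$$\sum_{i<l<n}|r_{il}|\le10K\bar mB'. \tag{B.8}$$

*Step 4: proof of (B.2).* Let $V:=\sum_{i<l<n}(\Xi_{il}^2-s_{il})$. The term for $(i,l)$ is centered given $\mathcal F_{il}$, and the term for any disjoint pair is $\mathcal F_{il}$-measurable. Terms for disjoint pairs are thus orthogonal, and $\mathbb EV^2\le Cn^3K^2$.

Put $Q:=\sum_{i<n}X_i^2$. Because $\sum_{i<n}X_i=-X_n$,

$$\sum_{i<l<n}(X_i-X_l)^2=(n-1)Q-X_n^2,\qquad \sum_{i<l<n}(X_i+X_l)^2=(n-3)Q+X_n^2 .$$

Summing (B.7) over pairs now gives

$$2\{K(n-1)-1\}Q=2K(n-2)\big(B'\langle e^2\rangle-P_n\big)+2(K-1)X_n^2+(2K-1)V+\sum_{i<l<n}r_{il}.$$

We solve for $Q$ and use (B.8):

$$\big|Q-B'\langle e^2\rangle\big|\le C\Big(\frac{\bar mB'}n+P_n+X_n^2+\frac{|V|}n\Big).$$

Here $\|P_n\|_2\le CK$ by (B.4), $\|X_n^2\|_2\le C(K+\bar B\omega)$ by (B.1), and $\|V\|_2/n\le C\bar BN^{-1/2}$. Since $\sum_iX_i^2=Q+X_n^2$, this proves (B.2). □

## C Variance stabilization

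Let $u$ be an independent copy of $(u_{1j})_j$, and let $\mathbb E_u$ integrate over it. In this appendix $H$ is computed from $u$. Put

$$\widetilde H:=\frac1{\bar B}\sum_jI_jm_ju_j,\qquad h:=\langle u\rangle=\frac{\bar B}{B'}\widetilde H,\qquad e:=u-h .$$

Given $\mathcal G$, each $\zeta_i$ has the law of $k_ih+X_i(e)$. Lemma 1 is homogeneous in $e$, and $\mathbb E_u\langle e^4\rangle\le C$ for every sample. By conditioning on $u$ and the sample, (B.1) and (B.2) therefore hold for this random $e$.

Given $u$, the difference $\widetilde H-H$ is a sum of independent centered terms. Its fourth moment is at most $\{3(\bar m/\bar B)^2+(\bar m/\bar B)^3\}\sum_jp_ju_j^4$. Thus

$$K\|\widetilde H-H\|_4^2\le C\rho. \tag{C.1}$$

It follows that $K^2\|h\|_4^4\le C(1+\gamma_a)\sigma^4$. Together with (B.1), this gives

$$\sum_i\|\zeta_i\|_4^4\le C\bar B^2\sigma^4\Big(\frac{1+\gamma_a}N+\omega^2\Big)\le C\bar B^2\sigma^4\delta^2, \tag{C.2}$$

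where $\zeta_i=0$ for $i>n$.

*Proof of Theorem 1.* Expand $\widetilde H^2$ around $H$, and use (C.1) and $K\tau\le\sigma^2$:

$$K\|\mathbb E_u\widetilde H^2-\tau\|_2\le C(\sqrt{K\tau\rho}+\rho)\le C\delta\sigma^2 .$$

On $\mathcal E$ we have $\bar B/B'\le2$, and $\|\bar B/B'-1\|_2\le C(\sqrt{\bar m/\bar B}+N^{-1})\le C\delta$. Hence

$$(K-1)B'\,\mathbb E_uh^2=\bar B(K-1)\tau+O_2(\bar B\delta\sigma^2),\qquad K^2\mathbb E_uh^2=O_2(\bar B\sigma^2/N). \tag{C.3}$$

Since $\sum_iX_i(e)=0$ and only the last load can differ from $K$,

$$\bar Bv_{\mathcal G}=\mathbb E_u\Big[\{KB'-k_n(K-k_n)\}h^2-2(K-k_n)hX_n(e)+\sum_iX_i(e)^2\Big].$$

The two terms containing $K-k_n$ are together at most $2K^2h^2+X_n(e)^2$ in absolute value. By (C.3) and (B.1) they contribute $O_2(\bar B\delta\sigma^2)$. Applying (B.2) with $\langle e^2\rangle=\langle u^2\rangle-h^2$ gives

$$\bar Bv_{\mathcal G}=\sum_jI_jm_j\mathbb Eu_j^2+(K-1)B'\,\mathbb E_uh^2+O_2(\bar B\delta\sigma^2).$$

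The first sum has mean $\bar B\sum_jp_j\mathbb Eu_j^2$ and variance at most $C\bar m\bar B$. The theorem follows from (C.3). □

## D Variance estimation and feasible inference

### D.1 Expansion of the variance estimator

Let $f_j:=(1-\pi_j)m_j^2$ if $m_j\ge2$, and $f_j:=1$ if $m_j=1$. Define

$$\widetilde v:=v_\varepsilon+\frac1{\bar B}\sum_jI_jf_jx_j^2,$$

which depends only on the sample.

**Lemma 2** (Expansion)**.** *Under (R1), $\mathbb E\widetilde v=v+b$, $\operatorname{Var}(\widetilde v)\le\delta^2(1+v)^2$, and*

$$\|\widehat v-\widetilde v\|_2\le C\delta\sqrt{(1+v_\varepsilon)(1+v)} .$$

*Proof.* The mean is immediate. Since $f_j\le m_j^2$, the variance is at most

$$\frac1{\bar B^2}\sum_j\pi_j(1-\pi_j)m_j^4x_j^4=\frac{\bar m\gamma_d}{\bar B}(1+v)^2\le\delta^2(1+v)^2. \tag{D.1}$$

*The first two terms of (4.3).* Put $\xi_i:=X_i(x-\langle x\rangle)$, $\eta_i:=\xi_i+\zeta_i$ and $\zeta:=\sum_i\zeta_i=\sum_i\eta_i$. Then

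$$\bar Z=\langle x\rangle+\zeta/B',\qquad R_i-k_i\bar Z=\eta_i-k_i\zeta/B' .$$

By (B.1) and (C.2), $\sum_i\|\eta_i\|_4^4\le C\bar B^2\sigma^4\delta^2$. Conditional independence of the $\zeta_i$, Theorem 1 and (C.2) give $\|\zeta\|_4^2\le C\bar B\sigma^2$.

Because $\sum_ik_i\eta_i=K\zeta-(K-k_n)\eta_n$,

$$\Big|\sum_i(R_i-k_i\bar Z)^2-\sum_i\eta_i^2\Big|\le\frac CN(\zeta^2+\eta_n^2)=O_2(\bar B\delta\sigma^2).$$

Given $\mathcal G$, the sum $\sum_i\eta_i^2$ has independent terms, mean $\sum_i\xi_i^2+\bar Bv_{\mathcal G}$, and variance at most $\sum_i\mathbb E[\eta_i^4\mid\mathcal G]$. By (B.2),

$$\sum_i\xi_i^2=\sum_jI_jm_jx_j^2-B'\langle x\rangle^2+O_2(\bar B\delta).$$

Finally, $B'\bar Z^2=B'\langle x\rangle^2+O_2(\sqrt{\bar B}\sigma+\sigma^2)$. With Theorem 1, these facts give

$$\sum_i(R_i-k_i\bar Z)^2+B'\bar Z^2=\bar Bv_\varepsilon+\sum_jI_jm_jx_j^2+O_2(\bar B\delta\sigma^2). \tag{D.2}$$

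*The last term of (4.3).* Put $d_j:=\kappa_j(m_j-1)$, so that $|\kappa_j|\le1$ and $|d_j|\le(1-\pi_j)m_j+1$. The term equals

$$\sum_jI_jm_jd_jx_j^2+2\sum_i\sum_{j\in\mathcal J_i}d_jx_ju_{ij}+2\sum_{i<l}\sum_{j\in\mathcal J_i\cap\mathcal J_l}\kappa_ju_{ij}u_{lj}.$$

Given $\mathcal G$, the second sum has independent centered terms indexed by $i$. By Cauchy–Schwarz, its conditional variance is at most $CK\sum_jI_jm_jd_j^2x_j^2$. The mean of this bound is at most $CK\bar B(\bar mv_r+1)\le C\bar B^2\rho(1+v)$.

The third sum has centered orthogonal terms indexed by pairs. Its conditional variance is at most $C\sum_{i<l}o_{il}^2\le CK\sum_{i<l}o_{il}\le CK\bar mB'$, which is at most $C\bar B^2\rho$ on $\mathcal E$.

Adding (D.2) and using $m_j(1+d_j)=f_j$ proves the lemma. □

### D.2 Studentization

Let $U_1,\dots,U_q$ be independent, and let $w_i=w_i(U_i)$ be centered with $\sum_i\mathbb Ew_i^2=1$. Put $W:=\sum_iw_i$. Theorem 2.1 of Chen and Shao (2007) implies the following. If $\Gamma$ is a function of the $U_i$, and each $\Gamma_i$ is a function of $(U_l)_{l\ne i}$, then

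$$\sup_z|\mathbb P(W+\Gamma\le z)-\Psi(z)|\le6.1\sum_i\mathbb E|w_i|^3+\mathbb E|W\Gamma|+\sum_i\mathbb E|w_i(\Gamma-\Gamma_i)|. \tag{D.3}$$

**Lemma 3** (Quadratic studentization)**.** *Let $L:=\sum_i\mathbb Ew_i^4$ and $y\in\mathbb R$. Let $D$ be a finite sum of square-integrable functions, each depending on at most two of the $U_i$. Then, for an absolute constant $C$,*

$$\sup_z\Big|\mathbb P\Big(\frac{W+y}{\sqrt{1+D}}\le z\Big)-\Psi(z-y)\Big|\le C\big\{\sqrt L+(1+|y|)\|D\|_2\big\}.$$

*The ratio may be defined arbitrarily on $\{D\le-1\}$.*

*Proof.* We may assume $L\le1$, so that $\mathbb EW^4\le4$ and $\mathbb E(\sum_iw_i^2)^2\le2$. Let $\phi(s):=\max(1+s,1/2)^{-1/2}-1$, which is $\sqrt2$-Lipschitz with $\phi(0)=0$. Outside an event of probability at most $2\|D\|_2$, the ratio equals $y+W+\Gamma$ with $\Gamma:=(W+y)\phi(D)$.

Let $D_i:=\mathbb E[D\mid U_l,\,l\ne i]$ and $\Gamma_i:=(W-w_i+y)\phi(D_i)$. The Hoeffding decomposition of $D$ stops at order two, so $\sum_i\|D-D_i\|_2^2\le2\|D\|_2^2$.

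In (D.3), we have $\sum_i\mathbb E|w_i|^3\le\sqrt L$ and $\mathbb E|W\Gamma|\le C(1+|y|)\|D\|_2$. For the last term, write

$$\Gamma-\Gamma_i=w_i\phi(D)+(W-w_i+y)\{\phi(D)-\phi(D_i)\}.$$

Since $w_i$ and $W-w_i$ are independent, that term is at most

$$C\|D\|_2+C(1+|y|)\sum_i\|w_i\|_2\|D-D_i\|_2\le C(1+|y|)\|D\|_2 .\qquad\square$$

### D.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Under (R2), $1+v_\varepsilon\le Cv_\varepsilon$ and $1+v\le Cv$. Define the $\mathcal G$-measurable event

$$\mathcal E':=\mathcal E\cap\{|v_{\mathcal G}/v_\varepsilon-1|\le1/2\}\cap\{\widetilde v\ge v/2\}.$$

Theorem 1 and Lemma 2 give $\mathbb P(\mathcal E'^c)\le C\delta^2$.

*Step 1: the annotators.* On $\mathcal E'$, condition on $\mathcal G$ and apply Lemma 3 to the annotators' response vectors, with

$$w_i=\frac{\zeta_i}{\sqrt{\bar Bv_{\mathcal G}}},\qquad y=\frac S{\sqrt{v_{\mathcal G}}},\qquad D=\frac{\widehat v}{\widetilde v}-1 .$$

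This is permitted because $\widehat v$ is a quadratic polynomial in the labels. When $D>-1$, (4.1) gives $T=\sqrt{v_{\mathcal G}/\widetilde v}\,(W+y)/\sqrt{1+D}$. Hence

$$\Big|\mathbb P(T\le t\mid\mathcal G)-\Psi\Big(\frac{t\sqrt{\widetilde v}-S}{\sqrt{v_{\mathcal G}}}\Big)\Big|\le C\Big\{\sqrt L+(1+|y|)\,\mathbb E[D^2\mid\mathcal G]^{1/2}\Big\}. \tag{D.4}$$

By (C.2), the identity $\mathbb ES^2=v_r$, and Lemma 2, respectively,

$$\mathbb E[L\mathbf 1_{\mathcal E'}]\le C\delta^2,\qquad \mathbb E[(1+|y|)^2\mathbf 1_{\mathcal E'}]\le\frac{4v}{v_\varepsilon},\qquad \mathbb E[D^2\mathbf 1_{\mathcal E'}]\le C\delta^2\frac{v_\varepsilon}v .$$

The ratio $v/v_\varepsilon$ may be large, but it cancels in the Cauchy–Schwarz inequality. The right side of (D.4) therefore has expectation at most $C\delta$ on $\mathcal E'$.

Replacing $v_{\mathcal G}$ by $v_\varepsilon$ inside $\Psi$ costs at most $C|v_{\mathcal G}/v_\varepsilon-1|$ on $\mathcal E'$, whatever the numerator. By Theorem 1, for an independent standard normal variable $G$,

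$$\sup_t\Big|\mathbb P(T\le t)-\mathbb P\big(S+\sqrt{v_\varepsilon}\,G\le t\sqrt{\widetilde v}\big)\Big|\le C\delta. \tag{D.5}$$

*Step 2: the documents.* Write $G$ as a normalized sum of $q$ independent standard normal variables. Apply Lemma 3 to these variables and the $I_j$, with

$$W=\frac{S+\sqrt{v_\varepsilon}\,G}{\sqrt v},\qquad y=0,\qquad D=\frac{\widetilde v}{v+b}-1 .$$

By (D.1) and Lemma 2, $L\le C\delta^2+3/q$ and $\|D\|_2\le C\delta$. The second event in (D.5) is $\{W/\sqrt{1+D}\le t\sqrt{1+b/v}\}$. Letting $q\to\infty$ proves the first bound.

The second bound follows from the same two steps, with $v$ in place of $\widehat v$, $\widetilde v$ and $v+b$, so that $D=0$ in both. □

*Proof of Corollary 1.* Lemma 2 does not use (R2), and it gives $\widehat v/(v+b)\xrightarrow{p}1$. For normality, pass to a subsequence on which $v_\varepsilon$ is either bounded away from zero or tends to zero. Theorem 2 covers the first case. In the second, Theorem 1 makes the measurement part of (4.1) $o_p(1)$, and $v_r/v\to1$. Lyapunov's theorem and (D.1) then give $S/\sqrt{v_r}\Rightarrow\mathcal N(0,1)$. □

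## E Lower bounds

### E.1 Proof of Theorem 3

The upper bounds follow from Theorem 2 and Section 4.2. For the lower bounds, define

$$\ell:=\sup_{\mathcal P}\max\Big\{\big|\mathbb P(\widehat\Phi\le\Phi)-\tfrac12\big|,\ \big|\mathbb P(\widehat\Phi<\Phi)-\tfrac12\big|\Big\},$$

and define $\ell_0\le\ell$ in the same way over $\mathcal P_0$. These quantities involve only the sign of the estimation error. They bound the worst-case Kolmogorov distance from below for any positive standard error and any centered normal law.

All examples have $a_j=1$, $g_j=0$ and equal $\pi_j$, so that $Z_{ij}=Y_{ij}$. Constants are absolute, $\rho_0$ is taken small, and $\psi:=\Psi'$. A sign is a uniform variable on $\{-1,1\}$.

*Example 1: rare annotator effects.* Let $\pi_j=1$, $J=\bar B/m$ and $Y_{ij}=\theta_i\sim\mathrm{Bernoulli}(q)$. Take $q=\lceil N/(2k)\rceil/N$ with $k\in\{1,K\}$. Then $1/(2k)\le q\le9/16$ and $v_\varepsilon=Kq(1-q)\ge1/8$. For $k=1$ the study is in $\mathcal P_0$, since $\gamma_d=0$ and $\theta_i$ has kurtosis below two.

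The variable $N\widehat\Phi$ is binomial with integer mean $N\Phi=Nq\ge1$. This mean is a mode, so Chebyshev's inequality gives $\mathbb P(\widehat\Phi=\Phi)\ge c/\sqrt{Nq}$. Therefore

$$\ell_0\ge cN^{-1/2},\qquad \ell\ge c\min\{1,K/\sqrt{\bar B}\}. \tag{E.1}$$

*Example 2: an interaction.* This example adds weak main effects to the product model of Menzel (2021). Let $\pi_j=1/4$ and $J=4\bar B/m$. Let $\chi_j$ equal $1$ on half of the corpus and $-1$ on the rest. With independent signs $\theta_i$, set

$$Y_{ij}=m^{-1/2}\chi_j+\theta_i(K^{-1/2}+\chi_j).$$

Then $v_\varepsilon=2$, $v_r=3/4$ and $\gamma_a,\gamma_d\le1$, so the study is in $\mathcal P_0$. Also $S=\sqrt{m/\bar B}\sum_jI_j\chi_j$ and $\mathbb ES^4\le3$. Define

$$v_\pm:=\frac1{\bar B}\sum_i\big\{k_iK^{-1/2}\pm X_i(\chi)\big\}^2,$$

so that $v_+=v_{\mathcal G}$. Exchanging the two halves of the corpus preserves $B$ and the law of the design, and maps $(S,v_+,v_-)$ to $(-S,v_-,v_+)$. By this symmetry and Theorem 1, the event $\mathcal E'':=\mathcal E\cap\{v_+,v_-\in[1,3]\}$ has probability at least $1-C\rho$.

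Apply (D.3) with $\Gamma=0$ conditionally on $\mathcal G$. By the first bound in (C.2), the expected error on $\mathcal E''$ is $O(N^{-1/2})$. The symmetry then gives

$$2\,\mathbb P(\widehat\Phi\le\Phi)-1=\mathbb E\Big[\big\{\Psi(-S/\sqrt{v_+})-\Psi(-S/\sqrt{v_-})\big\}\mathbf 1_{\mathcal E''}\Big]+O(N^{-1/2}+\rho). \tag{E.2}$$

Since $\sum_iX_i(\chi)=\sqrt{m\bar B}\,S$, on $\mathcal E$ we have

$$v_+-v_-=4\sqrt\rho\,S-r,\qquad r:=\frac{4(K-k_n)X_n(\chi)}{\bar B\sqrt K}.$$

By (B.1), $\|X_n(\chi)\|_2\le K\|\langle\chi\rangle\|_2+C\sqrt K\le C\sqrt K$, so $\|r\|_2\le C/N$. By the mean value theorem, for some $s\in[1,3]$ the difference in braces in (E.2) equals

$$(v_+-v_-)\frac{S\,\psi(S/\sqrt s)}{2s^{3/2}}\ \ge\ c\sqrt\rho\,S^2\psi(S)-C|r| .$$

The Paley–Zygmund and Markov inequalities give $\mathbb E[S^2\psi(S)]\ge c$. The integrand is bounded, so this remains true on $\mathcal E''$ when $\rho_0$ is small. Hence $\ell_0\ge c\sqrt\rho-C(N^{-1/2}+\rho)$. By (E.1), $N^{-1/2}\le C\ell_0$. For small $\rho_0$ we conclude that

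$$\ell_0\ge c\sqrt\rho. \tag{E.3}$$

*Example 3: rare document effects.* Keep $\pi_j=1/4$ and $J=4\bar B/m$. For a small constant $\beta_0\le1$, let $\beta:=\min\{\beta_0,m/\sqrt{\bar B}\}$ and $J_1:=\lfloor\beta^{-2}\rfloor$. Then $J_1\le J$ if $\rho_0\le\beta_0^2$. With independent signs $\theta_{ij}$, set

$$Y_{ij}=\frac{\beta\sqrt{\bar B}}m\mathbf 1\{j\le J_1\}+\theta_{ij}.$$

This study is in $\mathcal P$. Here $S=\beta\sum_{j\le J_1}(I_j-1/4)$, $v_r\in[3/32,3/16]$ and $\mathbb ES^3=\beta v_r/2$. Given $\mathcal G$, the sum $\sum_i\zeta_i$ consists of $B$ independent signs. Writing $F(s):=\Psi(-s)$, the Berry–Esseen theorem and $\operatorname{Var}(B)\le m\bar B$ give

$$\mathbb P(\widehat\Phi\le\Phi)=\mathbb EF(S)+O\big(\sqrt{m/\bar B}\big).$$

Let $G\sim\mathcal N(0,v_r)$. Following Lindeberg, replace the summands of $S$ one at a time by centered normal variables of the same variance, and expand $F$ to third order. This gives

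$$\mathbb EF(S)-\mathbb EF(G)=\frac{\mathbb ES^3}{6J_1}\sum_{j\le J_1}\mathbb EF'''(S_j)+O(\beta^2),$$

where $S_j$ is the $j$th hybrid sum without its $j$th summand. The same replacement applied to $F'''$ gives $\mathbb EF'''(S_j)=\mathbb EF'''(G)+O(\beta)$.

Now $\mathbb EF(G)=1/2$ and $\mathbb EF'''(G)=\psi(0)(1+v_r)^{-3/2}$. For small $\beta_0$ it follows that $\ell\ge c\beta-C\sqrt\rho$. By (E.3), $\sqrt\rho\le C\ell$, so $\ell\ge c\min\{1,m/\sqrt{\bar B}\}$. Together with (E.1) and (E.3), this proves the theorem. □

### E.2 Proof of Proposition 1

Let $n\to\infty$ and $K/n^3\to\infty$, with $K$ divisible by eight. Take $\pi_j=1$ and $B=\bar B=(n-\frac12)K$. The corpus has $B/2$ documents of depth one, with $\chi_j=1$, and $B/4$ documents of depth two, with $\chi_j=-1$. Set $a_j=Jp_j\in\{3/4,3/2\}$, $g_j=0$ and $Y_{ij}=\theta_i\chi_j$ for independent signs $\theta_i$. Then $Z_{ij}=Y_{ij}$, $x_j=0$ and $H=0$, which gives the stated parameter values. Theorem 2 proves the claim for padding.

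Under capacity filling, $k_n=K/2$. Apply Lemma 1 with $e=\chi$. Only documents of depth two are shared, so $O_{nl}=-o_{nl}$ and $\sum_{l<n}o_{nl}=(K/2-X_n)/2$. In (B.6) we have $\alpha\ge1/3$, because $d\le3K/2$. Hence $X_n\le|X_l|+|\Xi_{nl}|-o_{nl}/2$. Averaging over $l<n$ and using (B.1) gives

$$X_n\le-\frac K{8(n-1)}+O_p\big(\sqrt K+K/n^2\big)=-\Big(\frac18+o_p(1)\Big)\frac Kn .$$

Now $\bar B(\widehat\Phi-\Phi)=\theta_nX_n+\sum_{i<n}\theta_iX_i$. By (B.1), the last sum has $L^2$ norm at most $C\sqrt n(\sqrt K+K/n^2)=o(K/n)$. Therefore

$$\sqrt{\bar B}\,|\widehat\Phi-\Phi|\ge\Big(\frac18+o_p(1)\Big)\sqrt{K/n^3},$$

which diverges in probability. □

## F Proof of Proposition 3

Marking leaves $\bar B$, $p_j$, $Z_{ij}$, $v_\varepsilon$ and $\gamma_a$ unchanged. Use primes for the other quantities in the marked design. Then

$$v'-v=\sum_{j\text{ marked}}p_jx_j^2,\qquad b-b'=\sum_{j\text{ marked}}p_j\pi_jx_j^2 .$$

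Both differences are nonnegative and have mean at most $C_Z^2\epsilon$. Also $\bar m'\le2\bar m$ and $\bar m'\gamma_d'\le\bar m\gamma_d+8C_Z^4$, so $\delta'\le C\delta$ for every set of marks.

Corollary 1 thus applies along every sequence of marks, and hence uniformly over the marks. Since $b\le C_Z^2$ and $\liminf v>0$, we obtain the Gaussian limit and $(\widehat v-b)/v\xrightarrow{p}1$.

It remains to show that $\widehat b-b\xrightarrow{p}0$. Include the marks in $\mathcal G$. A depth-one document is marked and sampled with probability $\epsilon\pi_j/2$, independently of the others. So $\mathbb E[\widehat b\mid\mathcal G]$ has mean $b$ and variance at most $C/(\epsilon\bar B)$.

Given $\mathcal G$, each product in $\widehat b$ has bounded variance and is independent of all but at most $2K$ products. The expected number of products is at most $\epsilon\bar B/2$. Hence $\mathbb E\operatorname{Var}(\widehat b\mid\mathcal G)\le C/(\epsilon N)\to0$, which completes the proof. □
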